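# Lower bounds for pattern separation and pattern generation in the Symmetric Weight Matrix Knapsack polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove limits on the two-phase Branch & Cut scheme of Heintzmann, Bendotti and Rottner for the Symmetric Weight Matrix Knapsack Problem (SMKP). The scheme precomputes a pool of patterns, which encode inequalities with 0-1 coefficients, and separates only over this pool. Our lower bounds hold for any fixed number $N\ge3$ of groups of $M$ items, with unit weights and capacity $M$. The convex hull then has an extended formulation of size $O(M^2)$. Nevertheless, separating the pattern inequalities is NP-complete. It stays NP-hard for facet-defining patterns, and for integer coefficients bounded by any constant. Under the Exponential Time Hypothesis, patterns cannot be separated in time $2^{o(M/\log^2M)}$, whereas enumeration takes time $2^{O(M)}$. Unconditionally, their closure has extension complexity $2^{\Omega(M/\log^3M)}$ for infinitely many $M$. Finally, for sufficiently small $\varepsilon\ge\max(16,N)/M$, the smallest pool approximating the closure within $1+\varepsilon$ for all non-negative values has $(\varepsilon M)^{\Theta(1/\varepsilon)}$ patterns.

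## 1 Introduction

Consider a knapsack of capacity $C$ and items $(i,j)$ arranged in $N$ groups of length $M$. Item $(i,j)$ has a value $v_{ij}\ge0$ and a weight $w_j\ge0$, the latter being the same in every group $i$. The Symmetric Weight Matrix Knapsack Problem (SMKP) asks for a prefix of each group, with total weight at most $C$ and maximum total value.

Heintzmann, Bendotti and Rottner [14] introduced the (SMKP) as a substructure of the Hydro Unit Commitment problem. They encode its inequalities with 0-1 coefficients, up to a permutation of the groups, by *patterns*. Their Branch & Cut (B&C) scheme has two phases. The first one draws a pool of patterns at random, using only the weights and the capacity. The second one finds the most violated inequality of each pattern in the pool by solving a matching problem.

Three improvements suggest themselves. One could separate over all patterns and drop the pool. One could allow small integer coefficients, a direction proposed in the conclusion of [14]. One could also keep the pool and choose it better.

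In this paper, we give a lower bound for each of them. All bounds hold for the *unit instance*, where $w_1=\dots=w_M=1$ and $C=M$, and for any fixed $N\ge3$.

- Pattern separation is NP-complete. Moreover, for any constant $\Delta$, it is NP-hard to distinguish a point violating a facet-defining pattern from a point satisfying all valid inequalities with integer coefficients in $[-\Delta,\Delta]$ (**Theorem 2**).
- Enumerating all patterns is optimal up to a factor $O(\log^2M)$ in the exponent, under the Exponential Time Hypothesis (ETH). Without any hypothesis, the pattern closure has no extended formulation of size $2^{o(M/\log^3M)}$ (**Theorem 3**).
- For sufficiently small $\varepsilon\ge\max(16,N)/M$, a pool that is independent of the values needs $(\varepsilon M)^{\Theta(1/\varepsilon)}$ patterns to come within $1+\varepsilon$ of the closure, and this many suffice (**Theorem 4**).

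On the unit instance, separation over *all* valid inequalities is polynomial. The hardness of separation is therefore caused by the restriction to small coefficients. The condition $N\ge3$ is best possible, as $O(M^2)$ pattern inequalities suffice for two groups.

In **Section 2** the polytopes are defined and related results are reviewed. In **Section 3** we characterize all valid inequalities through one particular face. In **Section 4** the lower bounds are proven. **Section 5** gives concluding remarks. Two combinatorial lemmas are proven in **Appendix A**.

## 2 The Symmetric Weight Matrix Knapsack problem

### 2.1 The polytope and its relaxations

The linear relaxation $P_{LP}$ of the (SMKP) is given by

$$\sum_{i=1}^N\sum_{j=1}^M w_jx_{ij}\le C, \tag{1}$$

$$1\ge x_{i1}\ge\dots\ge x_{iM}\ge0\qquad\forall i\le N. \tag{2}$$

Let $P$ be the convex hull of its integer points. As in [14], we assume $\sum_jw_j\le C$, so that $P$ is full dimensional.

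We denote by $X(j_1,\dots,j_N)$ the 0-1 vector selecting the first $j_i$ items of each group $i$, and call $j_i$ the *level* of group $i$. Trailing zeros may be omitted. In the unit instance, this vector is a feasible solution if and only if $\sum_ij_i\le M$.

**Definition 1** (Patterns [14]). A *pattern* $\mathcal P$ is an unordered collection of $N$ subsets of $\{1,\dots,M\}$. Each ordering $S_1,\dots,S_N$ of them gives a *pattern inequality*

$$\sum_{i=1}^N\sum_{j\in S_i}x_{ij}\le rank(\mathcal P),$$

where $rank(\mathcal P)$ is the maximum of the left-hand side over $P$. The pattern is a *pattern-facet* if these inequalities define facets of $P$. It is *flexible* if no set is empty and every level of every group occurs in a solution satisfying the inequality with equality.

Flexibility restates conditions (i)–(iii) of [14], see Property 7 there. The rank can be computed in polynomial time [14, Algorithm 1]. We call a pattern *uniform* if its $N$ sets are equal. A uniform pattern has a single inequality.

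**Definition 2** (Closure and separation). The *pattern closure* $P_{pat}$ is the set of points of $P_{LP}$ satisfying all pattern inequalities. The Pattern Separation Problem (PSP) asks whether a given rational point of $P_{LP}$ violates a pattern inequality.

**Definition 3** ($\Delta$-inequality). An inequality $\omega\cdot x\le\omega_0$ is a *$\Delta$-inequality* if $\omega$ has integer entries in $[-\Delta,\Delta]$ and $\omega_0=\max_{x\in P}\omega\cdot x$.

In particular, pattern inequalities are 1-inequalities. The extension complexity $xc(Q)$ of a polytope $Q$ is the least number of facets of a polytope that projects onto $Q$.

### 2.2 Related knapsack polytopes

For the (SMKP), separation is polynomial once the pattern is given [14, Property 14]. We know of no earlier lower bound for choosing the pattern, or for the size of the pool.

For the binary knapsack polytope, separation is NP-complete for cover inequalities [19]. The same holds for extended cover, $(1,k)$-configuration and weight inequalities [6]. These results concern polytopes over which optimization is itself NP-hard. Moreover, covers, extended covers and weight inequalities can be separated in pseudo-polynomial time [18]. In contrast, our instances have unit weights and a compact convex hull.

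The unit instance is close to the master knapsack and master cyclic group polyhedra, whose facets are described by superadditive and subadditive functions [1, 9]. We borrow two ideas from this theory. One is to obtain a knapsack inequality by subtracting a periodic subadditive function from a linear one [1]. The other is the two-slope argument for proving that an inequality defines a facet [10]. The $1/k$-facets of the master knapsack polytope can be separated efficiently when $k$ divides 6 or 8 [5]. That family bounds the number of values of the superadditive function, whereas a pattern bounds only its increments.

Faenza and Sanità [8] show that binary knapsack polytopes may need super-polynomially many inequalities for a $(1+\varepsilon)$-approximation, even for a fixed small $\varepsilon$. Their instances have an unbounded number of independent items. With a fixed number of groups a polynomial number of patterns approximates the closure, and we determine the order of the exponent. Our lower bound follows the strategy of [8, 17], which is to build many points no two of which are cut off by the same valid inequality.

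### 2.3 First polyhedral properties

The first two properties are standard, and are the benchmarks for our lower bounds.

**Property 1** (Compact convex hull). *For the unit instance, $P$ has an explicit extended formulation of size $O(NM^2)$.*

*Proof.* Take nodes $(i,s)$ for $0\le i\le N$ and $0\le s\le M$, and arcs from $(i-1,s)$ to $(i,s+j)$ for $0\le j\le M-s$. The solutions correspond to the paths from $(0,0)$ to the last layer, and $x$ is linear in the incidence vector of the path. Hence $P$ is a projection of a flow polytope. $\square$

**Property 2** (Two groups). *For $N=2$ and any weights, $P$ is described by (2) and at most $M^2$ pattern inequalities.*

*Proof.* Take $x_{1j}+x_{2l}\le1$ for each infeasible $X(j,l)$. The integer points of this system are the feasible solutions. After replacing each $x_{2l}$ by $1-x_{2l}$, every constraint bounds a variable or a difference of two variables. The system is thus totally unimodular. $\square$

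From now on $N\ge3$, and the instance is the unit instance unless stated otherwise.

**Definition 4** (Profile). The *profile* of $\omega$ in group $i$ is $g_i(j)=\sum_{l\le j}\omega_{il}$, for $0\le j\le M$. For a function $g$ with $g(0)=0$, we write $\delta_j(g)=g(j)-g(j-1)$, and denote by $I(g)$ the inequality

$$\sum_{i=1}^N\sum_{j=1}^M\delta_j(g)\,x_{ij}\le g(M).$$

The function $g$ is *complementary* if $g(j)+g(M-j)=g(M)$ for all $j$.

**Definition 5** (Split). A *split* is a pair $(s,t)$ of non-negative integers with $s+t\le M$. A function $g$ is *additive* on it if $g(s)+g(t)=g(s+t)$. For a set $E$ of splits, $T(E)$ is the set of all solutions giving levels $s$, $t$, $M-s-t$ to three distinct groups and level 0 to the others, with $(s,t)\in E$.

**Property 3** (Common profile). *Let $E$ contain all splits $(j,0)$. The equation $\omega\cdot x=\omega_0$ holds on $T(E)$ if and only if all groups have the same profile $g$, this profile is complementary and additive on $E$, and $\omega_0=g(M)$.*

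*Proof.* The splits $(j,0)$ express that $g_i(j)+g_l(M-j)=\omega_0$ for all $j$ and all $i\ne l$. Given two groups $i,i'$, choosing a third group $l$ shows $g_i=g_{i'}$. Taking $j=M$ gives $\omega_0=g(M)$, so $g$ is complementary. For a complementary $g$, the equation $g(s)+g(t)+g(M-s-t)=g(M)$ is equivalent to additivity on $(s,t)$. This gives both directions. $\square$

**Property 4** (Facet criterion). *Let $\emptyset\ne S\subseteq\{2,\dots,M\}$ and $f(j)=|S\cap[1,j]|$. Suppose that $f$ is complementary and $I(f)$ is valid. Let $E_f$ be the set of splits on which $f$ is additive. Suppose that $\delta_j(g)$ is constant on $S$ whenever $g$ is additive on $E_f$ and $\delta_j(g)=0$ outside $S$. Then the uniform pattern with set $S$ is a flexible pattern-facet of rank $f(M)$.*

*Proof.* By **Property 3**, the face defined by $I(f)$ contains $T(E_f)$, and in particular all permutations of all $X(j,M-j)$. This gives the rank and flexibility.

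Consider any equation holding on the face. It has a common profile $g$ as in **Property 3**. As $f(1)=0$, we have $f(M-1)=f(M)$, so $X(M-1)$ is on the face. Hence $g(1)=g(M)-g(M-1)=0$. For $j\notin S$, the split $(1,j-1)$ is in $E_f$, so $\delta_j(g)=0$. By hypothesis $g$ is then a multiple of $f$. As $P$ is full dimensional, the face is a facet. $\square$

## 3 Pattern inequalities through a common face

In this section we build a face of $P$ such that the pattern inequalities through it encode sets of integers without three elements of a prescribed sum.

### 3.1 Definitions

Let $m\ge6$ and $M=20m$. Define

$$J_m=\{a\in\mathbb Z:\ (m+1)/2<a<m-1\},$$

$$Y_m=\{y\in[0,1]^{J_m}:\ y_{a_1}+y_{a_2}+y_{a_3}\le2\ \text{ whenever }a_1+a_2+a_3=2m\}.$$

Here $a_1,a_2,a_3\in J_m$ need not be distinct.

**Definition 6** (Functions $\psi_y$ and $f_y$). Let $y\in[0,1]^{J_m}$. For integers $|j|\le2m$, set

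$$\psi_y(j)=\begin{cases}|j|&\text{if }|j|\le2,\\ 3&\text{if }j\text{ is odd and }|j|\ge3,\\ 2&\text{if }j=2m-2,\\ 4-2y_a&\text{if }j=2a,\ a\in J_m,\\ 4&\text{otherwise,}\end{cases}$$

and $\psi_y(4m-j)=8-\psi_y(j)$. Extend $\psi_y$ to $\mathbb Z$ with period $8m$, which is consistent as $\psi_y(\pm2m)=4$. Finally, let

$$f_y(j)=\frac{j-\psi_y(j)}2,\qquad d_j=\delta_j(f_y).$$

For all integers $j$ we have

$$\psi_y(j)+\psi_y(4m-j)=8,\qquad|\psi_y(j)-\psi_y(j-1)|\le1. \tag{3}$$

As $M\equiv4m\pmod{8m}$, the function $f_y$ is complementary, with $f_y(M)=10m-4$. Its increments $d_j$ lie in $[0,1]$ and have period $8m$. For $a\in J_m$,

$$d_{2a}=d_{4m+1-2a}=y_a,\qquad d_{2a+1}=d_{4m-2a}=1-y_a. \tag{4}$$

We call an index $j\in\{1,\dots,8m\}$ *fixed* if it does not appear in (4). For a fixed index, $d_j$ is 0 or 1 and does not depend on $y$. In particular, $d_1=0$ and $d_{8m}=1$.

For $a\in J_m$, let $\bar a=m+1-a$. Then $3\le\bar a<(m+1)/2$. Hence $2\bar a$ and $2\bar a+1$ are fixed, with $d_{2\bar a}=0$ and $d_{2\bar a+1}=1$.

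**Definition 7** (Solutions $T_m$). Let $T_m=T(E_m)$, where $E_m$ consists of the following splits:

- (E1) $(j,0)$ for $0\le j\le M$;
- (E2) $(8m,j)$ for $0\le j\le12m$;
- (E3) $(1,j-1)$ for each fixed $j$ with $d_j=0$;
- (E4) $(8m-1,j)$ for each fixed $j$ with $d_j=1$;
- (E5) $(2m-2,2a-1)$ and $(2m-2,2a+1)$ for $a\in J_m$.

For fixed $N$, the set $T_m$ has $O(m)$ elements.

### 3.2 Necessary and sufficient conditions

**Property 5** (Validity). *For $y\in Y_m$, the inequality $I(f_y)$ is valid for $P$ and tight on $T_m$.*

*Proof.* Write $\psi=\psi_y$. We first show that $\psi(s+t)\le\psi(s)+\psi(t)$ for all integers $s,t$. With $r=4m-s-t$, this is equivalent by (3) to the symmetric condition

$$\psi(r)+\psi(s)+\psi(t)\ge8. \tag{5}$$

Suppose that one of the three numbers, say $s$, is congruent modulo $8m$ to some $s_0$ with $|s_0|\le2$. Then (3) gives $\psi(s+t)\le\psi(t)+|s_0|=\psi(t)+\psi(s)$.

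Otherwise, each term of (5) is at least 2, and at least 3 if its argument is odd. As $r+s+t$ is even, either two arguments are odd or none is. Thus (5) can only fail if all three arguments are even and all three terms are below 4.

In that case the residues of $r,s,t$ are $2a_1,2a_2,2a_3$, with $a_1,a_2,a_3\in J_m\cup\{m-1\}$. Their sum lies in $(0,6m)$ and is congruent to $4m$, so $a_1+a_2+a_3=2m$. None of them equals $m-1$, since the other two sum to more than $m+1$. The left-hand side of (5) is therefore $12-2(y_{a_1}+y_{a_2}+y_{a_3})\ge8$.

Consequently $f_y$ is superadditive. It is also non-decreasing, so $\sum_if_y(j_i)\le f_y(M)$ whenever $\sum_ij_i\le M$. This proves validity.

By **Property 3**, it remains to check additivity on $E_m$. It is immediate for (E1). For (E2) it follows from periodicity, and for (E3) from $d_j=d_1$. For (E4),

$$f_y(8m-1+j)=f_y(8m)+f_y(j-1)=f_y(8m-1)+f_y(j).$$

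For (E5), the sum of the split is $4m-(2\bar a\mp1)$, where $\psi$ equals $5=\psi(2m-2)+\psi(2a\pm1)$. $\square$

The following theorem shows that, apart from the capacity constraint, there are no other inequalities through $T_m$.

**Theorem 1** (Inequalities through $T_m$). *Let $N\ge3$, $m\ge6$ and $M=20m$, and consider the unit instance.*

1. *The valid inequalities that are tight on $T_m$ are exactly the inequalities $I(g)$ with $g(j)=\alpha j+\beta f_y(j)$, where $\alpha,\beta\ge0$ and $y\in Y_m$.*
2. *The pattern inequalities among them are $0\le0$, the capacity constraint, and the inequalities $I(f_y)$ for the 0-1 points $y$ of $Y_m$.*
3. *For each 0-1 point $y$ of $Y_m$, $I(f_y)$ is the inequality of a uniform flexible pattern-facet.*

*Proof.* 1) The listed inequalities are valid and tight on $T_m$, by **Property 5** and because all solutions of $T_m$ have weight $M$.

Conversely, by **Property 3**, a valid inequality that is tight on $T_m$ has the form $I(g)$, with $g$ complementary and additive on $E_m$. Write $\delta_j=\delta_j(g)$. Validity at $X(s,t,M-s-t)$ shows that $g$ is superadditive, hence $\delta_j\ge\delta_1$ for all $j$. Validity at $X(M-1)$ gives $\delta_1=\delta_M\ge0$. Set

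$$\alpha=\delta_1\ge0,\qquad\beta=\delta_{8m}-\delta_1\ge0.$$

By (E2), the $\delta_j$ have period $8m$. Together with complementarity, this gives $\delta_j=\delta_{4m+1-j}$ for $1\le j\le4m$.

A split (E3) gives $\delta_j=\delta_1$. A split (E4), combined with (E2), gives $g(8m-1)+g(j)=g(8m)+g(j-1)$, that is $\delta_j=\delta_{8m}$. Thus $\delta_j=\alpha+\beta d_j$ for every fixed $j$.

Subtracting the two equations (E5) for $a\in J_m$ gives

$$\delta_{2a}+\delta_{2a+1}=\delta_{4m-2\bar a}+\delta_{4m+1-2\bar a}=\delta_{2\bar a+1}+\delta_{2\bar a}=2\alpha+\beta.$$

Both terms on the left are at least $\alpha$. Hence $\delta_{2a}=\alpha+\beta y_a$ and $\delta_{2a+1}=\alpha+\beta(1-y_a)$ for some $y_a\in[0,1]$, where we take $y=0$ if $\beta=0$. By reflection and periodicity, $g(j)=\alpha j+\beta f_y(j)$ for all $j$.

If $\beta>0$ and $a_1+a_2+a_3=2m$, superadditivity gives $\sum_l\psi_y(2a_l)\ge\psi_y(4m)=8$. This is the constraint of $Y_m$ for that triple, so $y\in Y_m$.

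2) The numbers $\alpha$, $\alpha+\beta$ and $\alpha+\beta y_a$ are coefficients of $I(g)$. If they are all 0 or 1, then either $\beta=0$ and $\alpha\in\{0,1\}$, or $\alpha=0$, $\beta=1$ and $y$ is a 0-1 point. Conversely, in these cases all coefficients are 0 or 1, and the right-hand side is attained.

3) We apply **Property 4** with $S=\{j:d_j=1\}$. The function $f_y$ is additive on (E2). By the computation made for (E4), it is also additive on $(8m-1,j)$ for every $j\in S$ with $j\le8m$. As in 1), any $g$ that is additive on these splits has $\delta_j(g)=\delta_{8m}(g)$ for all $j\in S$. $\square$

### 3.3 Fractional points near the face

The idea of the next property is that a point close to the barycenter of $T_m$ can only violate a $\Delta$-inequality described by **Theorem 1**. The direction in which it leaves the barycenter then acts as an objective function over $Y_m$.

**Definition 8** (Point $x^\Delta(c,\theta)$). Let $x^*$ be the barycenter of $T_m$, let $\tau=|T_m|$, and let $e_j$ be the unit vector of item $(1,j)$. For $c\in\mathbb Q^{J_m}$, $\theta\in\mathbb Q$ and an integer $\Delta\ge1$, set

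$$z=\sum_{a\in J_m}c_a(e_{2a}-e_1)-\theta(e_{8m}-e_1),\qquad\eta=\frac1{\Delta\tau(1+\|z\|_1)},\qquad x^\Delta(c,\theta)=x^*+\eta z.$$

**Property 6** (Violated inequalities). *The point $x^\Delta(c,\theta)$ is in $P_{LP}$. It satisfies every $\Delta$-inequality that is not tight on all of $T_m$. At this point, the left-hand side of $I(g)$ for $g(j)=\alpha j+\beta f_y(j)$ equals*

$$g(M)+\eta\beta\,(c\cdot y-\theta).$$

*Proof.* The entries of $z$ sum to zero, so (1) holds with equality. In group 1, the slacks of (2) at $x^*$ are the proportions of solutions of $T_m$ at each level. By (E1) they are at least $1/\tau$, and the perturbation changes them by less than $1/\tau$. The other groups are unchanged.

The slacks of a $\Delta$-inequality on $T_m$ are non-negative integers. If they are not all zero, its slack at $x^*$ is at least $1/\tau$. The perturbation changes it by at most $\Delta\eta\|z\|_1<1/\tau$.

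Finally, $I(g)$ is tight at $x^*$, and $\delta_{2a}(g)-\delta_1(g)=\beta y_a$ and $\delta_{8m}(g)-\delta_1(g)=\beta$. $\square$

**Example 1.** Let $m=8$, so that $M=160$, $J_8=\{5,6\}$ and $Y_8=\{y\in[0,1]^2:2y_5+y_6\le2\}$. The 0-1 points $(0,0)$, $(1,0)$ and $(0,1)$ give three pattern-facets of rank 76. They all satisfy $y_5+y_6\le1$, so $x^1((1,1),1)$ is in $P_{pat}$. However, this point violates $I(2f_y)$ for $y=(1/2,1)$, a valid inequality with coefficients in $\{0,1,2\}$.

## 4 Lower bounds for the two-phase B&C scheme

### 4.1 Separation of the pattern inequalities

A *partition system* is a set of equations, each stating that a sum of one, two or three variables equals 1. The following consequence of the hardness of Label Cover is proven in **A.1**.

**Lemma 1.** *For each fixed integer $\Delta\ge1$, it is NP-hard to distinguish between partition systems that have a 0-1 solution, and those that have no non-negative solution $\xi$ with $\beta\xi$ integral for some $\beta\in\{1,\dots,\Delta\}$.*

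**Theorem 2** (Hardness of separation). *Fix integers $N\ge3$ and $\Delta\ge1$. Given $M$ and a rational point $x\in P_{LP}$ of the unit instance, it is NP-hard to distinguish between the following cases:*

- *(a) $x$ violates the inequality of a uniform flexible pattern-facet;*
- *(b) $x$ satisfies all $\Delta$-inequalities.*

*In particular, the (PSP) is NP-complete, and separation is NP-hard for flexible patterns, for pattern-facets and for $\Delta$-inequalities.*

*Proof.* We encode a partition system in $Y_m$. We create three kinds of nodes, each with a linear form $\varphi$ in indeterminates $\mu_\xi$, $s_e$, $t_e$.

- Each variable $\xi$ is a node, with form $\mu_\xi$.
- Each equation $e$ has three *ports*, with forms $s_e$, $t_e$ and $-s_e-t_e$.
- The variables of each equation are assigned to distinct ports of that equation. Each assigned pair $(\xi,p)$ has a *link*, with form $-\mu_\xi-\varphi(p)$.

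These forms are distinct. Call a triple of nodes *intended* if it consists of the ports of one equation, or of a link with its variable and its port.

Three forms, repetitions allowed, sum to zero only for an intended triple. Indeed, summing the coefficients of the $\mu_\xi$ shows that such a triple has as many variables as links. If it has one of each, the link determines the variable and the port. Otherwise it consists of three ports. No one or two ports sum to zero, so all three belong to the same equation, and they must be its three distinct ports.

Consider the differences of distinct forms and the sums over unintended triples. These are $H$ non-zero forms, with $H$ polynomial in the input. We give the indeterminates values in $\{0,\dots,H\}$ one at a time, so that none of these forms vanishes. This is possible since each form excludes at most one value for its last indeterminate.

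Let $B=3H+1$ and $m=6B$. As $|\varphi|<B$ on every node, the integers $4B+\varphi$ are distinct elements of $J_m$, and we identify the nodes with them. Three nodes sum to $2m$ exactly when they form an intended triple.

Let $F$ be the set of links and unassigned ports, and let $\nu$ be the number of intended triples. Define the integer vector $c$ and the integer $\theta_0$ by

$$c\cdot y=\sum_{\{a_1,a_2,a_3\}\text{ intended}}(y_{a_1}+y_{a_2}+y_{a_3})+\sum_{a\in F}y_a,\qquad\theta_0=2\nu+|F|.$$

For $y\in Y_m$, we have $c\cdot y\ge\theta_0$ if and only if $y=1$ on $F$ and every intended triple has $y$-sum 2. In that case, a port assigned to $\xi$ has value $1-y_\xi$. The triple of ports of $e$ then states that the values $y_\xi$ satisfy equation $e$.

The reduction outputs $x=x^\Delta(c,\theta_0-\frac1{2\Delta})$.

Suppose that the system has a 0-1 solution. Extend it to the ports and links as above, and set $y=0$ outside the nodes. Then $y$ is a 0-1 point of $Y_m$ with $c\cdot y=\theta_0$. By **Theorem 1** and **Property 6**, case (a) holds.

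Suppose that $x$ violates a $\Delta$-inequality. By **Property 6** and **Theorem 1**, its profile is $\alpha j+\beta f_y(j)$, with $\alpha\ge0$, $\beta>0$, $y\in Y_m$ and $c\cdot y>\theta_0-\frac1{2\Delta}$. Its coefficients $\alpha$, $\alpha+\beta$ and $\alpha+\beta y_a$ are integers at most $\Delta$. Hence $\beta\in\{1,\dots,\Delta\}$ and $\beta y$ is integral.

The integer $\beta(c\cdot y-\theta_0)$ exceeds $-1/2$, so $c\cdot y\ge\theta_0$. The values $y_\xi$ thus form a non-negative solution with common denominator $\beta$. Consequently, case (b) holds for the systems of the second kind in **Lemma 1**.

Finally, the (PSP) is in NP because ranks are computable in polynomial time. $\square$

**Corollary 1.** *For fixed $N\ge3$, maximizing non-negative values over $P_{pat}$ for the unit instance is NP-hard under Turing reductions.*

*Proof.* The polytope $P_{pat}$ is defined by inequalities of polynomial encoding length. Hence separation over $P_{pat}$ reduces in polynomial time to optimization with arbitrary objectives [13]. It remains to remove negative values.

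A point satisfying (2) defines a distribution on the levels of each group, where $x_{ij}$ is the probability of a level at least $j$. Moving mass to lower levels keeps a point in $P_{pat}$. Given an objective with profiles $g_i$, optimize instead with the profiles $\max_{l\le j}g_i(l)$, which correspond to non-negative values. Then move the mass of each level $j$ to a level $l\le j$ maximizing $g_i(l)$. The result is optimal for the original objective. $\square$

### 4.2 Time and formulation size

Enumerating all patterns solves the (PSP) in time $2^{NM}$, up to a polynomial factor. To come close to this bound, we need an encoding in which $m$ is nearly linear in the input. It is provided by the following lemma, proven in **A.2**.

**Lemma 2.** *Fix $\kappa$. Given a graph $G$ with $n$ vertices, at least one edge and maximum degree at most $\kappa$, one can compute in polynomial time an odd integer $L$, an integer $m\ge\max(n,6)$ with $m=O(n\log^2n)$, and disjoint sets $A,D\subseteq J_m$ with the following property.*

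*Let $G'$ be obtained from $G$ by replacing each edge by a path with $L$ edges. The set $A$ is in bijection with the vertices of $G'$. For $A'\subseteq A$, the incidence vector of $A'\cup D$ is in $Y_m$ if and only if $A'$ is a stable set of $G'$.*

We denote by $stab(G)$ the stability number of $G$, and by $STAB(G)$ its stable set polytope. We use the following known results.

- Under ETH, $stab(G)$ cannot be computed in time $2^{o(n)}$ for graphs of maximum degree 3 [15, 16].
- There is an infinite family of bounded-degree graphs with $xc(STAB(G))\ge2^{\Omega(n/\log n)}$ [11].
- For a polytope $Q$ of positive dimension, $xc(Q)$ is the non-negative rank of its slack matrix. Any matrix of slacks between points of $Q$ and valid inequalities for $Q$ has non-negative rank at most $xc(Q)+1$ [22], [11, Fact 2].

**Theorem 3** (Nearly exponential bounds). *Fix $N\ge3$ and consider the unit instance.*

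1. *Under ETH, no algorithm solves the (PSP) in time $2^{o(M/\log^2M)}$ times a polynomial in the input size. The same holds for separation over flexible patterns or over pattern-facets.*
2. *For infinitely many $M$, every polytope $Q\supseteq P_{pat}$ satisfying the inequalities of all uniform flexible pattern-facets has $xc(Q)\ge2^{\Omega(M/\log^3M)}$. This applies in particular to $Q=P_{pat}$.*

*Proof.* We apply **Lemma 2** to a bounded-degree graph $G$ and take $M=20m$. Then $M/\log^2M=O(n)$.

1) Let $c$ equal 1 on $A$, $|A|+1$ on $D$, and 0 elsewhere. Since $Y_m$ is closed under decreasing coordinates, the maximum of $c\cdot y$ over its 0-1 points is $|D|(|A|+1)+stab(G')$. Subdividing an edge twice increases the stability number by exactly one [20]. The maximum is therefore $\theta_1+stab(G)$, where

$$\theta_1=|D|(|A|+1)+|E(G)|(L-1)/2.$$

Let $s$ be an integer. By **Theorem 1** and **Property 6**, the point $x^1(c,\theta_1+s-\frac12)$ violates a uniform flexible pattern-facet if $stab(G)\ge s$, and no pattern inequality otherwise. An algorithm as in the statement would thus compute $stab(G)$ in time $2^{o(n)}$.

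2) Let $\bar Y$ be the convex hull of the 0-1 points of $Y_m$. For each inequality $c\cdot y\le\theta$ in a rational description of $\bar Y$, the point $x^1(c,\theta)$ lies in $P_{pat}\subseteq Q$, by **Theorem 1** and **Property 6**. For each vertex $y$ of $\bar Y$, the inequality $I(f_y)$ is valid for $Q$. Its slack at $x^1(c,\theta)$ is $\eta(\theta-c\cdot y)$, where $\eta>0$ does not depend on $y$.

Up to scaling and transposition, these slacks form the slack matrix of $\bar Y$. Hence $xc(Q)\ge xc(\bar Y)-1$.

By **Lemma 2**, the face of $\bar Y$ with $y=1$ on $D$ and $y=0$ outside $A\cup D$ is $STAB(G')$. Within it, consider the face where the first $L-1$ edge inequalities of each path are tight. As $L-1$ is even, the last inner vertex of a path has the same value as its first endpoint. This face therefore projects onto $STAB(G)$.

Taking faces and projections does not increase extension complexity. Thus

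$$xc(Q)\ge xc(STAB(G))-1, \tag{6}$$

and the graphs of [11] give the result. $\square$

**Remark 1.** Inequality (6) holds for every bounded-degree graph. A lower bound with a linear exponent for such graphs therefore improves part 2 to $2^{\Omega(M/\log^2M)}$. See [23] for recent bounds of this kind, on which we do not rely. Subdivision was used for extension complexity in [3].

### 4.3 Pattern generation

The first phase of the scheme does not use the values. We now measure what any such first phase can achieve, regardless of its running time.

**Definition 9** ($\varepsilon$-pool). A system of valid inequalities is *$\varepsilon$-sufficient* if, for all values $v\ge0$, the optimum over $P_{LP}$ with these inequalities added is at most $1+\varepsilon$ times the optimum over $P_{pat}$. An *$\varepsilon$-pool* is a set of patterns whose inequalities form an $\varepsilon$-sufficient system.

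**Theorem 4** (Size of the pool). *Let $N\ge3$.*

1. *For any weights and $N/M\le\varepsilon\le1$, the patterns of rank at most $K=\lceil N/\varepsilon\rceil$ form an $\varepsilon$-pool. There are at most $(\varepsilon M)^{NK}$ of them.*
2. *For the unit instance and $16/M\le\varepsilon\le1/17$, every $\varepsilon$-sufficient system has at least $(\varepsilon M)^{1/(136\varepsilon)}-1$ inequalities, whatever their coefficients.*

A pattern has at most $N!$ inequalities. Hence, for fixed $N$ and sufficiently small $\varepsilon\ge\max(16,N)/M$, the smallest $\varepsilon$-pool of the unit instance has $(\varepsilon M)^{\Theta(1/\varepsilon)}$ patterns.

*Proof of 1.* Let $x\in P_{LP}$ satisfy all pattern inequalities of rank at most $K$. Consider a pattern inequality with sets $S_1,\dots,S_N$ and rank $k>K$. Let $q=\lceil k/K\rceil$, and let $S_i'$ consist of the $q$-th, $2q$-th, … smallest elements of $S_i$.

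A solution selecting $t$ elements of $S_i$ selects $\lfloor t/q\rfloor$ elements of $S'_i$. The new pattern thus has rank at most $k/q\le K$. By (2),

$$\sum_i\sum_{j\in S_i}x_{ij}\le N(q-1)+q\sum_i\sum_{j\in S'_i}x_{ij}\le\frac{Nk}K+k\le(1+\varepsilon)k.$$

Hence $x/(1+\varepsilon)\in P_{pat}$.

Since a full group fits in the knapsack, each set of a pattern of rank at most $K$ has at most $K$ elements. As $K\le M$, there are at most $(eM/K)^K\le(\varepsilon M)^K$ such sets. $\square$

For the lower bound, we build many pattern-facets of small rank, each with a point that violates it. Assume $16/M\le\varepsilon\le1/17$, and set

$$h=\Big\lfloor\frac1{17\varepsilon}\Big\rfloor\ge\frac1{34\varepsilon},\qquad k=2h,\qquad B=\frac{M+1}{k+2}\ge\frac{17\varepsilon M}4.$$

**Definition 10** (Threshold sequence). A *threshold sequence* $u$ consists of $u_0=0$ and integers $u_1,\dots,u_k$ such that

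$$B\big(t+\tfrac13\big)<u_t<B\big(t+\tfrac23\big),\qquad u_t+u_{k+1-t}=M+1\qquad(1\le t\le k).$$

We call $u_t$ its *$t$-th threshold*, and let $f^u(j)$ be the number of $t\ge1$ with $u_t\le j$.

The thresholds $u_1,\dots,u_h$ can be chosen independently in their intervals, and they determine the others. Each has at least $B/3-1\ge\varepsilon M$ possible values.

We will use the following fact. Three thresholds with indices summing to at most $k$, possibly from different sequences, are the levels of a feasible solution. Indeed, their sum is less than $B(k+2)=M+1$.

**Property 7** (Threshold patterns). *The uniform pattern with set $\{u_1,\dots,u_k\}$ is a flexible pattern-facet of rank $k$.*

*Proof.* We have $2\le u_1<\dots<u_k\le M$. Exactly one of $u_t\le j$ and $u_{k+1-t}\le M-j$ holds, so $f^u$ is complementary.

Suppose that levels $j_i$ satisfy $\sum_if^u(j_i)\ge k+1$. At least two terms are non-zero. If exactly two are, then $\sum_ij_i\ge u_t+u_{k+1-t}=M+1$ for some $t$. If at least three are, then $\sum_ij_i>B(k+1)+B=M+1$. Thus $I(f^u)$ is valid.

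For $1\le t<k$, we have $B(t+\frac53)<u_1+u_t<B(t+\frac73)$. Hence $u_1+u_t\le M$ and $f^u(u_1+u_t)=t+1$, so $f^u$ is additive on $(u_1,u_t)$. A function $g$ as in **Property 4** then satisfies $g(u_{t+1})=g(u_1+u_t)=g(u_1)+g(u_t)$. Its increments at the thresholds are all equal, and **Property 4** applies. $\square$

For a threshold sequence $u$ and $1\le t\le h$, define

$$U_t=X(u_t,u_{k+1-t}),\qquad V_t=\frac1h\sum_{b=1}^hX(u_{t-1},u_b,u_{k+1-t-b}),\qquad W=\frac1hX(0,u_h),$$

$$x_u=\frac1{2h}\sum_{t=1}^h\Big(U_t+V_t-\frac34W\Big).$$

The vector $U_t$ exceeds the capacity by one, while $V_t\in P$.

**Property 8** (Points needing different cuts). *The point $x_u$ satisfies (2), and the left-hand side of $I(f^u)$ at $x_u$ is $k+\frac18$. If $u$ and $u'$ differ in at least $h/2$ of the positions $1,\dots,h$, then $(x_u+x_{u'})/2\in P$.*

*Proof.* For any levels $j$ and $l$, comparing the two sides group by group gives

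$$X(j,l)+V_t-W=X(u_{t-1},l)+\frac1h\sum_{b=1}^hX(j,u_{b-1},u_{k+1-t-b}). \tag{7}$$

Suppose that $j$ is the $t$-th threshold of some sequence, and $l$ is the $(k+1-t)$-th threshold of some sequence. Then all the 0-1 vectors on the right are feasible, so the vector (7) lies in $2P$.

In particular $(U_t+V_t-W)/2\in P$. The point $x_u$ is a convex combination of these points and of the points $(U_t+V_t)/2$, so it satisfies (2). The left-hand side of $I(f^u)$ equals $k+1$ at $U_t$, $k$ at $V_t$ and 1 at $W$. This gives $k+\frac18$ at $x_u$.

Let $U'_t,V'_t,W'$ be the vectors associated to $u'$, and set

$$\Phi_t(\lambda)=\tfrac14\big(U_t+U'_t+V_t+V'_t-\lambda(W+W')\big).$$

By the above, $\Phi_t(1)\in P$ for all $t$. Suppose now that $u_t\ne u'_t$, say $u_t<u'_t$. Then

$$U_t+U'_t=X(u_t,u'_{k+1-t})+X(u'_t,u_{k+1-t}).$$

The first term has weight $M+1+u_t-u'_t\le M$, so it is feasible. Applying (7) to the second term shows that $U_t+U'_t+V_t+V'_t-W\in4P$. Applying (7) for $u'$ to the same term gives this with $W'$ in place of $W$. By averaging, $\Phi_t(\frac12)\in P$. Hence $\Phi_t(\lambda)\in P$ for all $\lambda\in[\frac12,1]$.

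Let $r\ge h/2$ be the number of positions $t\le h$ where the sequences differ. Take $\lambda_t=1-h/(4r)$ at these positions, and $\lambda_t=1$ elsewhere. The $\lambda_t$ lie in $[\frac12,1]$ and have mean $\frac34$. Therefore $(x_u+x_{u'})/2=\frac1h\sum_t\Phi_t(\lambda_t)\in P$. $\square$

*Proof of Theorem 4, part 2.* Let $q=\lceil\varepsilon M\rceil\ge16$, and retain $q$ values for each of $u_1,\dots,u_h$. At most $2^hq^{h/2}$ of the $q^h$ sequences differ from a given one in fewer than $h/2$ positions. A greedy choice thus gives a family of at least

$$(\sqrt q/2)^h\ge q^{h/4}\ge(\varepsilon M)^{1/(136\varepsilon)}$$

sequences, any two of which differ in at least $h/2$ positions.

By **Property 8**, a valid inequality for $P$ cuts off at most one of the corresponding points $x_u$. This includes the capacity constraint, and the constraints (2) cut off none. A system with fewer than $(\varepsilon M)^{1/(136\varepsilon)}-1$ inequalities therefore leaves some $x_u$ feasible.

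Take the coefficients of $I(f^u)$ as values. By **Property 7** the optimum over $P_{pat}$ is $k$, whereas $x_u$ has value $k(1+\frac1{16h})>(1+\varepsilon)k$. $\square$

## 5 Conclusion

In this paper, the pattern inequalities of the (SMKP) are shown to be harder than its convex hull, already for three groups with unit weights. Their separation is NP-complete, and no constant bound on the coefficients removes the hardness. Their closure needs extended formulations of nearly exponential size. Some restriction of the search, such as the pool of [14], is thus unavoidable in polynomial time unless P = NP. For a fixed number of groups, **Theorem 4** gives the cost of this restriction, and shows that the patterns of small rank form an optimal pool up to a constant factor in the exponent.

These are worst-case results on separation and on relaxations. They do not bound the size of B&C trees, and the hard points of **Theorem 2** are not vertices of $P_{LP}$. It remains open whether the logarithmic factors in **Theorem 3** are necessary, and how the pool size behaves when $N$ grows with $M$.

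## A Proofs and lemmas

### A.1 Proof of Lemma 1

*Proof.* A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $p_e:\Sigma\to\Sigma$ for each edge $e=(u,u')$. A labeling $\sigma$ of the vertices satisfies $e$ if $p_e(\sigma_u)=\sigma_{u'}$. For each $\Delta$ there is an alphabet for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a fraction $1/\Delta$ of the edges [2, 21], see also [12].

Introduce a variable $\xi_{u,\sigma}$ for each vertex and label, with the equations

$$\sum_{\sigma}\xi_{u,\sigma}=1\quad\text{for each vertex }u,$$

$$\sum_{\sigma:\,p_e(\sigma)=\rho}\xi_{u,\sigma}+\sum_{\rho'\ne\rho}\xi_{u',\rho'}=1\quad\text{for each }e=(u,u')\text{ and }\rho\in\Sigma.$$

A satisfying labeling gives a 0-1 solution.

Conversely, consider a non-negative solution with common denominator $\beta\le\Delta$. Each vertex has between 1 and $\Delta$ labels of positive value. If $\xi_{u,\sigma}>0$, the equations give $\xi_{u',p_e(\sigma)}>0$. Let each vertex choose one of its positive labels uniformly and independently. Each edge is then satisfied with probability at least $1/\Delta$, so some labeling satisfies at least a fraction $1/\Delta$ of the edges.

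Finally, replace each equation $\xi_1+\dots+\xi_s=1$ with $s\ge4$ by

$$\xi_1+\xi_2+\zeta=1,\qquad\zeta+\zeta'=1,\qquad\zeta'+\xi_3+\dots+\xi_s=1,$$

with new variables $\zeta,\zeta'$, and repeat. For every $\beta$, this preserves the existence of a non-negative solution with denominator $\beta$. $\square$

### A.2 Proof of Lemma 2

The idea is to label the vertices of $G'$ by small integers, so that adjacency depends only on the sum of two labels. To keep the labels small, the paths of $G'$ are routed through a Beneš network.

*Proof.* **Routing.** Number the vertices of $G$ from 0 to $n-1$, and orient the edges arbitrarily. At each vertex $u$, give the incident edges distinct numbers $\iota(u,e)\in\{0,\dots,\kappa-1\}$. Let $R=2^q$ be the least power of two with $R\ge\kappa n$, and let $T=2q-1$. For $e=(u,u')$, set

$$p_0(e)=\kappa u+\iota(u,e),\qquad p_T(e)=R-1-\kappa u'-\iota(u',e).$$

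Both maps are injections into $\{0,\dots,R-1\}$.

By Beneš's theorem [4], every permutation of $\{0,\dots,R-1\}$ is a product of $2q-1$ permutations, each of which alters only one binary position, the same for all numbers. The factors can be computed in polynomial time. We apply this to a permutation sending $p_0(e)$ to $p_T(e)$ for all $e$. It gives injections $p_0,p_1,\dots,p_T$ into $\{0,\dots,R-1\}$ and powers of two $b_t\le R/2$ with

$$p_t(e)=p_{t-1}(e)+\sigma_t(e)\,b_t,\qquad\sigma_t(e)\in\{-1,0,1\}.$$

**Layers and offsets.** Let $L=2T+3$. In $G'$, the edge $e=(u,u')$ becomes the path $u,(e,1),\dots,(e,L-1),u'$. The vertices of $G$ form layer 0, and $(e,\ell)$ is in layer $\ell$. Every edge of $G'$ joins two layers that are consecutive modulo $L$. Define the offsets

$$o(u)=\kappa u,\qquad o(e,2t+1)=-p_t(e)\quad(0\le t\le T),$$

$$o(e,2t)=p_{t-1}(e)+2R\sigma_t(e)\quad(1\le t\le T),\qquad o(e,2T+2)=p_T(e).$$

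They have absolute value less than $3R$, and are distinct within each layer.

We claim that a vertex of layer $\ell$ and a vertex of the next layer are adjacent if and only if their offsets sum to an element of the set $Z_\ell$ below. Here $1\le t\le T$.

| $\ell$ | Vertices | Sum of the offsets | $Z_\ell$ |
|---|---|---|---|
| $0$ | $u$, $(e,1)$ | $\kappa u-p_0(e)$ | $\{1-\kappa,\dots,0\}$ |
| $2t-1$ | $(e,\ell)$, $(e',\ell+1)$ | $2R\sigma_t(e')+p_{t-1}(e')-p_{t-1}(e)$ | $\{0,\pm2R\}$ |
| $2t$ | $(e,\ell)$, $(e',\ell+1)$ | $(2R-b_t)\sigma_t(e)+p_t(e)-p_t(e')$ | $\{0,\pm(2R-b_t)\}$ |
| $2T+1$ | $(e,\ell)$, $(e',\ell+1)$ | $p_T(e')-p_T(e)$ | $\{0\}$ |
| $2T+2$ | $(e,\ell)$, $u$ | $p_T(e)+\kappa u$ | $\{R-\kappa,\dots,R-1\}$ |

In the first row, the sum is in $Z_\ell$ exactly when $u$ is the tail of $e$. In the last row, this holds exactly when $u$ is the head of $e$. In the other rows, the difference of the two $p$-values is less than $R$ in absolute value, while $2R$ and $2R-b_t$ exceed $R$. The sum is thus in $Z_\ell$ exactly when this difference is zero, that is when $e=e'$. This proves the claim.

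**Labels.** Take positive integers $s_0,\dots,s_{L-1}$ of size $O(L^2)$ such that the sums $s_\ell+s_{\ell'}$, $\ell\le\ell'$, are distinct. One can take $s_\ell=1+2p\ell+(\ell^2\bmod p)$ for a prime $p\in[L,2L]$ [7]. For a vertex $z$ of layer $\ell$, set

$$\lambda(z)=10Rs_\ell+o(z).$$

These labels are positive and distinct. Their maximum $K$ satisfies $n\le K=O(RL^2)=O(n\log^2n)$.

Suppose that $\lambda(z)+\lambda(z')$ equals the label sum of an edge between layer $\ell$ and the next layer, where possibly $z=z'$. We have $|o(z)+o(z')|<6R$, and the elements of $Z_\ell$ have absolute value at most $2R$. Hence the multiples of $10R$ agree on both sides, and so do the sums of the offsets. By the choice of the $s_\ell$, the vertices $z,z'$ lie in these two layers. By the claim, they are adjacent.

**The sets $A$ and $D$.** Let $B=2K+1$ and $m=10B$, and set

$$A=\{7B+\lambda(z):z\in V(G')\},\qquad D=\{6B-\lambda(z)-\lambda(z'):zz'\in E(G')\}.$$

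Then $D\subseteq[5B+1,6B)$ and $A\subseteq(7B,7B+K]$, so these are disjoint subsets of $J_m$.

Three elements of $A$ sum to more than $21B$. A triple from $A\cup D$ with at most one element of $A$ sums to less than $19B+K<20B$. A triple from $A\cup D$ with sum $2m=20B$ thus has two elements of $A$ and one of $D$. By the previous step, the two elements of $A$ are adjacent vertices of $G'$. Conversely, each edge of $G'$ gives such a triple.

Hence $A'\cup D$ has no triple with sum $2m$ if and only if $A'$ is stable in $G'$. $\square$
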